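# A SHORT PROOF OF FORT'S COMPUTABLE BOUNDS FOR V-GEOMETRIC ERGODICITY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $P$ be a Markov kernel on a general state space. Suppose that $P^m$, $m\ge1$, satisfies a minorization condition on a set of pairs of states, and that $P\otimes P$ satisfies a one-step geometric drift condition towards this set. Fort (2002) obtained explicit bounds on $\|P^n(x,\cdot)-P^n(x',\cdot)\|$ in this setting, in total variation norm and in $V$-norm. We derive both bounds from one induction on $n$. The argument is the same for every $m$, constructs no coupled process, and uses nothing beyond Jensen's inequality. It gives Fort's constants in total variation norm, and constants at least as good in $V$-norm.

*Mathematics Subject Classification:* 60J05, 60J22.

*Keywords:* $V$-geometric ergodicity, drift and minorization, computable bounds, comparison principle.

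## 1. INTRODUCTION

Let $P$ be a transition kernel on a measurable space $(\mathcal X,\mathcal B(\mathcal X))$. All sets and functions below are measurable, and we agree that $0\cdot\infty=0$ and $\infty^0=1$. For a finite signed measure $\mu$ and a function $V\ge0$, put

$$\|\mu\|_V:=\sup\{\mu(f):\ f\text{ bounded},\ |f|\le V\},\qquad \|\mu\|_{\rm TV}:=\|\mu\|_1 .$$

By monotone convergence $\|\mu\|_V=|\mu|(V)$, so nothing is lost by taking $f$ bounded. We seek explicit bounds on these norms for $\mu=P^n(x,\cdot)-P^n(x',\cdot)$. The first assumption is the minorization condition of Fort (2002).

**A1** There are sets $C\subseteq D$, an integer $m\ge1$, a constant $0<\epsilon<1$ and a Markov kernel $\nu$ from $\mathcal X^2$ to $\mathcal X$ such that, with $\Delta:=(C\times D)\cup(D\times C)$,

$$P^m(x,\cdot)\wedge P^m(x',\cdot)\ge\epsilon\,\nu(x,x';\cdot),\qquad (x,x')\in\Delta .$$

For $(x,x')\in\Delta$, the residual kernel is the product of probability measures

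$$R(x,x';\cdot):=\frac{P^m(x,\cdot)-\epsilon\nu(x,x';\cdot)}{1-\epsilon}\otimes\frac{P^m(x',\cdot)-\epsilon\nu(x,x';\cdot)}{1-\epsilon}. \tag{1}$$

The drift condition comes in two forms. The first is the one usually checked in applications.

**A2** There are a function $V:\mathcal X\to[1,\infty]$, finite somewhere, and positive constants $\lambda<1$, $b<\infty$ such that

$$\sup_DP^mV<\infty,\qquad PV\le\lambda V+b\mathbb 1_C,\qquad \beta^{-1}:=\lambda+\frac{b}{\inf_CV+\inf_{D^c}V}<1 .$$

The theorems are stated under the second form, which follows from the first (Proposition 2).

**A3** There are a function $U:\mathcal X^2\to[1,\infty]$, finite somewhere, and a constant $\beta>1$ such that

$$(P\otimes P)U\le\beta^{-1}U\ \text{ on }\Delta^c,\qquad \sup_\Delta RU<\infty .$$

The main results of Fort (2002), Theorems 1 and 6 there, concern the function

$$U_*(x,x'):=\mathbb E_{x,x'}[\beta^\sigma],$$

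where $\sigma\ge0$ is the hitting time of $\Delta$ for the chain with kernel $P\otimes P$. They assume A1 and $\sup_\Delta RU_*<\infty$. This is the case $U=U_*$ of A3: we have $U_*=1$ on $\Delta$, and conditioning on the first step gives $U_*=\beta(P\otimes P)U_*$ on $\Delta^c$. The irreducibility, aperiodicity and countable generation assumed in that paper will not be needed.

Explicit bounds from drift and minorization go back to Meyn and Tweedie (1994a) and Rosenthal (1995). For $m=1$, the rate considered here appears in Roberts and Tweedie (1999). Fort's proof is by coupling. When $m>1$, each attempt to couple skips $m-1$ time steps. The missing states are then sampled from conditional laws, the resulting process is not Markov, and a counter is added to record which visits to $\Delta$ matter. The $V$-norm bound takes a second recursion, into which the tail bound on the coupling time is fed.

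Short proofs are known for related statements.

- Rosenthal (2002) treats total variation with $m=1$. Roberts and Rosenthal (2004, Theorem 12) allow any $m$, again in total variation, by constructing a coupling and counting its attempts.
- Douc, Moulines and Rosenthal (2004, Theorem 2) reach the $V$-norm for $m=1$. They use a coupling, a change of measure, a supermartingale and a cut-off on the number of attempts.
- Hairer and Mattingly (2011), and later Cañizo and Mischler (2021), prove contraction in a weighted norm. Their rates are given by different formulas. Drift and minorization must hold for the same kernel, so for $m>1$ one passes to $P^m$.
- Qin and Hobert (2019, Lemma 3.3) obtain a one-step contraction from a coupling kernel and Hölder's inequality. See Qin (2024, Theorem 1.3.5) for the total variation bound with $m=1$.

We know of no earlier short proof of Fort's two bounds for general $m$. Ours rests on two observations. First, the differences $P^nf(x)-P^nf(x')$ satisfy an exact linear recursion, which goes back one step outside $\Delta$ and $m$ steps on $\Delta$. Any supersolution that dominates the initial values therefore bounds them, and the skipped times never have to be filled in. Second, each norm has a supersolution in closed form, so neither bound is needed to prove the other. For total variation with $m=1$ this is close to the known contraction arguments. The saving lies in the case $m>1$ and in the $V$-norm.

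Several ingredients are borrowed. The exponent $\tau$ and the application of Jensen's inequality to $U^\tau$ are taken from Fort (2002). Estimating $Pf(x)-Pf(x')$ directly in two regions, and cancelling $\nu$ in one of them, is the method of Hairer and Mattingly (2011). For $m=1$, our sub-Markov kernel $Q$ is implicit in Douc, Moulines and Rosenthal (2004, Lemma 1); related operators are studied by Veretennikov (2026). State-dependent numbers of steps occur in the drift criteria of Meyn and Tweedie (1994b), and sequences of drift functions in Tuominen and Tweedie (1994).

Section 2 states the bounds and matches them with those of Fort. Section 3 gives a chain for which they are attained. The two theorems are proved in Section 4, and their consequences under A2 in Section 5.

## 2. STATEMENTS OF THE RESULTS

Under A1 and A3, let $J<\infty$ be any constant such that $RU\le JU$ on $\Delta$. Necessarily $J\ge1$: we have $U\ge\beta\inf U$ on $\Delta^c$, so $\inf_\Delta U=\inf U$, whereas $RU\ge\inf U$. Set

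$$\tau:=\min\Big\{1,\ \frac{-\ln(1-\epsilon)}{\ln(\beta^mJ)}\Big\},\qquad\text{so that}\qquad(1-\epsilon)J^\tau\le\beta^{-\tau m}. \tag{2}$$

### 2.1. Bound in total variation norm

**Theorem 1.** *Assume A1 and A3. For all $(x,x')$, $n\ge0$ and $0\le\alpha\le1$,*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le2\,\beta^{-\alpha\tau(n-m+1)}\,U^{\alpha\tau}(x,x'). \tag{3}$$

With $U=U_*$ and $J=\sup_\Delta RU_*$, this is Theorem 1 of Fort (2002). Both parts of Proposition 3 of that paper are also included. If only a majorant $\hat U\ge U_*$ with $\sup_\Delta R\hat U<\infty$ is known, take $U=U_*$ and $J=\sup_\Delta R\hat U$, then bound $U_*$ by $\hat U$ in (3). If $\hat U$ itself satisfies A3, take $U=\hat U$ and $J=\sup_\Delta R\hat U/\hat U$.

Under A2, write $W(x,x'):=V(x)+V(x')$. Suprema of ratios with denominator $W$ are taken where $W$ is finite.

**Proposition 2.** *Assume A1 and A2. Then A3 holds with $U=W/2$ and the constant $\beta$ of A2.*

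This gives Corollary 4 of Fort (2002).

**Corollary 3.** *Assume A1 and A2, and define $\tau$ by (2) with $J=\sup_\Delta RW/W$. For all $(x,x')$, $n\ge0$ and $0\le\alpha\le1$,*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_{\rm TV}\le2^{1-\alpha\tau}\beta^{-\alpha\tau(n-m+1)}\,W^{\alpha\tau}(x,x').$$

### 2.2. Bound in $V$-norm

Let $a\ge0$ be the least constant such that

$$(1-\epsilon)\beta^mRU\le U+a\quad\text{on }\Delta. \tag{4}$$

It is finite by A3, and it vanishes when $\tau=1$, by (2). Set $c:=0$ and $C_1:=0$ if $\tau=1$. If $\tau<1$, set

$$c:=\frac{a}{\beta^{(1-\tau)m}-1},\qquad C_1:=\frac{(1-\epsilon)\beta^mJ-1}{\beta^{1-\tau}-1}\,\sup_\Delta U. \tag{5}$$

**Theorem 4.** *Assume A1 and A3. Let the function $V\ge0$ and the constants $0\le\alpha\le1$, $0<C_2<\infty$ satisfy*

$$P^kV(x)+P^kV(x')\le C_2\,\beta^{-\alpha k}\,U^\alpha(x,x') \tag{6}$$

*on $\mathcal X^2$ for $k=0$, and on $\Delta$ for $1\le k\le m-1$. Then, for all $(x,x')$ and $n\ge0$,*

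$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le C_2\Big(\beta^{-n}U(x,x')+c\,(\beta^{-\tau n}-\beta^{-n})\,U^\tau(x,x')\Big)^\alpha. \tag{7}$$

*In particular,*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le C_2\Big(\beta^{-n}U(x,x')+\beta^{-\tau n}\beta^{(\tau-1)(m-1)}C_1\,U^\tau(x,x')\Big)^\alpha. \tag{8}$$

Take $U=U_*$ and $J=\sup_\Delta RU_*$. Since $U_*=1$ on $\Delta$, the least constant in (6) is Fort's $C_2(V,\alpha)$, and $C_1$ is Fort's $C_1(U_*,\tau)$. Thus (8) is Theorem 6 of Fort (2002).

The two other choices of $(U,J)$ listed after Theorem 1 give inequality (23) and Proposition 7 of that paper. In the latter, the constant corresponding to (6) is printed with $\hat U$ in place of $\hat U^\alpha$. The two agree for $\alpha=1$. In general the exponent has to be restored, as one sees by taking $m=1$, $n=0$, $\alpha=0$ and $V$ unbounded.

Finally, we recover Corollary 8 of Fort (2002).

**Corollary 5.** *Assume A1 and A2, and let $J,\tau$ be as in Corollary 3. Let $C_1'$ be twice the constant $C_1$ associated with $U=W/2$, and let*

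$$C_2':=\max_{0\le k\le m-1}\ \sup_{(x,x')\in\Delta}\ \beta^k\,\frac{P^kV(x)+P^kV(x')}{W(x,x')}.$$

*Then $1\le C_2'<\infty$ and, for all $(x,x')$ and $n\ge0$,*

$$\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le C_2'\Big(\beta^{-n}W(x,x')+2^{-\tau}\beta^{-\tau n}\beta^{(\tau-1)(m-1)}C_1'\,W^\tau(x,x')\Big).$$

## 3. EXAMPLE

**A cycle with one exit.** We show that equality can hold in (3) and (7), whatever $m$ and $\epsilon$. Fix $L>m$ and let $\mathcal X=\{0,\dots,L-1\}\cup\{\partial\}$, with $\partial$ absorbing. The chain moves from $i$ to $i+1$ modulo $L$, except that from $m-1$ it goes instead to $\partial$ with probability $\epsilon$. Then A1 holds with $C=\{\partial\}$, $D=\{0,\partial\}$ and $\nu=\delta_\partial$, and $R(0,\partial;\cdot)=\delta_{(m,\partial)}$.

Choose $\beta$ with $(1-\epsilon)^2\beta^L\ge1$, and take $U=U_*$ and $\alpha=1$. Since $U_*(i,\partial)=\beta^{L-i}$ for $m\le i<L$, we may take $J=\beta^{L-m}$. Then $\tau\le1/2$, $\beta^{-\tau L}=1-\epsilon$ and $a=(1-\epsilon)\beta^L-1$. At each time $n=m-1+jL$, $j\ge0$,

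$$\|P^n(0,\cdot)-P^n(\partial,\cdot)\|_{\rm TV}=2(1-\epsilon)^j=2\beta^{-\tau(n-m+1)},$$

so (3) is an equality.

Now let $V(\partial)=0$, $V(i)=\beta^{-i}$ for $i<m$, and $V(i)=\beta^{L-i}$ for $i\ge m$. Two independent copies started on the cycle both remain on it for $jL$ steps with probability $(1-\epsilon)^{2j}\ge\beta^{-jL}$, so $U_*=\infty$ at such pairs. At the other pairs, (6) is immediate with $C_2=1$. For $(x,x')=(0,\partial)$ and $n=m$, both sides of (7) equal $\beta^{-m}(1+a)=(1-\epsilon)\beta^{L-m}$. Hence, for this chain, $c$ cannot be lowered in (7).

## 4. PROOFS: THEOREMS 1 AND 4

Write $z=(x,x')$. Define a step length $\ell(z)$ and a kernel $Q$ on $\mathcal X^2$, of mass at most one, by

$$\begin{aligned}\ell(z)&:=1,& Q(z,\cdot)&:=P(x,\cdot)\otimes P(x',\cdot)&&\text{if }z\notin\Delta,\\ \ell(z)&:=m,& Q(z,\cdot)&:=(1-\epsilon)R(z;\cdot)&&\text{if }z\in\Delta.\end{aligned}$$

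Below, $\ell$ always means $\ell(z)$, where $z$ is the point at which the formula is evaluated. It stays fixed when integrating against $Q(z,\cdot)$.

### 4.1. A comparison lemma

**Lemma 6.** *Assume A1. Let $V\ge0$, $0\le\alpha\le1$ and $0<M<\infty$. Suppose that the functions $B_n:\mathcal X^2\to(0,\infty]$, $n\ge0$, satisfy at every $z$*

*(i) $P^nV(x)+P^nV(x')\le MB_n^\alpha(z)$ for $n<\ell$;*

*(ii) $QB_{n-\ell}(z)\le B_n(z)$ for $n\ge\ell$.*

*Then $\|P^n(x,\cdot)-P^n(x',\cdot)\|_V\le MB_n^\alpha(z)$ for all $n$ and $z$.*

*Proof.* Fix a bounded $f$ with $|f|\le V$, and put $g_n(z):=P^nf(x)-P^nf(x')$. The difference of the two marginals of $Q(z,\cdot)$ is $P^\ell(x,\cdot)-P^\ell(x',\cdot)$, because on $\Delta$ the two terms $\epsilon\nu$ in (1) cancel. Integrating $P^{n-\ell}f$ against this difference gives

$$g_n(z)=Qg_{n-\ell}(z),\qquad n\ge\ell. \tag{9}$$

We show by strong induction on $n$ that $g_n\le MB_n^\alpha$ on $\mathcal X^2$. At points where $n<\ell$, which is every point if $n=0$, this follows from (i). At the other points, (9), the induction hypothesis, Jensen's inequality and (ii) give

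$$g_n(z)\le M\,Q(B_{n-\ell}^\alpha)(z)\le M\,\big(QB_{n-\ell}(z)\big)^\alpha\le MB_n^\alpha(z).$$

In the middle step we dropped the factor $Q(z,\mathcal X^2)^{1-\alpha}\le1$. Now take the supremum over $f$. $\square$

To verify (ii) we use the two inequalities

$$QU\le\beta^{-\ell}(U+a\mathbb 1_\Delta),\qquad Q(U^\tau)\le\beta^{-\tau\ell}U^\tau. \tag{10}$$

The first restates A3 and (4). The second follows from Jensen's inequality: on $\Delta^c$ we have $Q(U^\tau)\le(\beta^{-1}U)^\tau$, and on $\Delta$ we have $Q(U^\tau)\le(1-\epsilon)(JU)^\tau\le\beta^{-\tau m}U^\tau$ by (2).

### 4.2. Proof of Theorem 1

Apply Lemma 6 with $V=1$, $M=2$ and $B_n:=\beta^{-\tau(n-m+1)}U^\tau$. Condition (i) holds because $B_n\ge1$ for $n\le m-1$. Condition (ii) is the second inequality in (10). $\square$

### 4.3. Proof of Theorem 4

Apply Lemma 6 with $M=C_2$ and

$$B_n:=\beta^{-n}U+c\,(\beta^{-\tau n}-\beta^{-n})\,U^\tau .$$

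The coefficient of $U^\tau$ is nonnegative, so $B_n\ge\beta^{-n}U$ and (i) follows from (6). Condition (ii) is trivial where $U=\infty$. Elsewhere, for $n\ge\ell$, (10) gives

$$\begin{aligned}QB_{n-\ell}&\le\beta^{-n}(U+a\mathbb 1_\Delta)+c\,\big(\beta^{-\tau n}-\beta^{-n}\beta^{(1-\tau)\ell}\big)U^\tau\\&=B_n+\beta^{-n}\Big\{a\mathbb 1_\Delta-c\,\big(\beta^{(1-\tau)\ell}-1\big)U^\tau\Big\}.\end{aligned}$$

The term in braces is nonpositive on $\Delta^c$, and it equals $a(1-U^\tau)\le0$ on $\Delta$. This proves (ii), and hence (7).

For (8) it suffices that $c\le\beta^{(\tau-1)(m-1)}C_1$. Both sides vanish if $\tau=1$. Otherwise, use $a\le\big((1-\epsilon)\beta^mJ-1\big)\sup_\Delta U$ together with $q^m-1\ge q^{m-1}(q-1)$ for $q=\beta^{1-\tau}$. $\square$

**Remark 7.** The value $\epsilon=1$ was excluded only so that (1) makes sense. In that case the same proofs apply with $Q(z,\cdot)=0$ on $\Delta$, $\tau=1$ and $a=0$, and no condition on $RU$ is needed.

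## 5. PROOFS: THE FOSTER–LYAPUNOV CASE

### 5.1. Proof of Proposition 2

By A2,

$$(P\otimes P)W(x,x')\le\lambda W(x,x')+b\big(\mathbb 1_C(x)+\mathbb 1_C(x')\big).$$

Let $(x,x')\notin\Delta$. If neither coordinate lies in $C$, the last term vanishes. If one does, the other lies outside $D$. The last term then equals $b$, and $W(x,x')\ge\inf_CV+\inf_{D^c}V$. In both cases $(P\otimes P)W\le\beta^{-1}W$. On $\Delta\subseteq D\times D$, (1) gives $(1-\epsilon)RW\le2\sup_DP^mV<\infty$. $\square$

### 5.2. Proofs of Corollaries 3 and 5

Corollary 3 is Theorem 1 with $U=W/2$.

For Corollary 5, the term $k=0$ shows that $C_2'\ge1$. Since $V\ge1$, A2 gives $P^kV\le(\lambda+b)^kV$, so $C_2'<\infty$. Thus (6) holds with $U=W/2$, $\alpha=1$ and $C_2=2C_2'$, and (8) is the stated bound. $\square$
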